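# Optimal Convergence Rates over All Slow Updates in Nonlinear Two-Time-Scale Stochastic Approximation under Markovian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-time-scale stochastic approximation solves two coupled equations by running a fast and a slow recursion on one stream of samples. For Lipschitz, strongly monotone operators and Markovian samples, Doan proved a mean square error $\mathcal O(\log k/k^{2/3})$ with fast step sizes of order $k^{-2/3}$. We ask how much can be gained if the fast recursion is kept, while the slow one may be replaced by any function of the observed history. For fast step sizes $\alpha_k=\alpha_0/(k+1)^a$ with $0<a<1$, mixing time $C$ and dimension $d\ge2$, we show that the minimax mean square error has the exact order

$$C\,\alpha_k\min\{1,\ d/\log k\}.$$

At $a=2/3$ and in fixed dimension, the optimal rate is therefore $1/(k^{2/3}\log k)$. The order $\alpha_k$ can be beaten by one logarithm, and no bias correction improves the exponent. The lower bound already holds for post-processing stochastic gradient descent on a strongly convex function with Lipschitz gradient. Both bounds rest on small-ball estimates that determine how close the fast iterate comes to its equilibrium. We also show that the logarithmic gain disappears if only the mean operators are required to be Lipschitz.

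## 1 Nonlinear two-time-scale SA

Stochastic approximation (SA) [1] locates a root of an operator that can only be sampled. Its two-time-scale version [2] treats a pair of equations in $x,y\in\mathbb R^d$,

$$F(x^\star,y^\star)=0,\qquad G(x^\star,y^\star)=0.$$

Here $F(x,y)=\mathbb E_\pi[F(x,y;\xi)]$ and $G(x,y)=\mathbb E_\pi[G(x,y;\xi)]$ take values in $\mathbb R^d$, and $\pi$ is the stationary law of a Markov chain $\{\xi_k\}$. The fast iterate follows

$$x_{k+1}=x_k-\alpha_kF(x_k,y_k;\xi_k),\qquad \alpha_k=\frac{\alpha_0}{(k+1)^a},\quad 0<a<1,\tag{1}$$

and the classical slow update, with $\beta_k\ll\alpha_k$, is

$$y_{k+1}=y_k-\beta_kG(x_k,y_k;\xi_k).\tag{2}$$

Doan [3] analyzed (1)–(2) without any differentiability. For $a=2/3$ he obtained $\mathbb E\|y_k-y^\star\|^2=\mathcal O(\log k/k^{2/3})$.

It is natural to blame (2) for the gap between this rate and $1/k$. That update averages $G$ over a cloud of fast iterates of radius about $\sqrt{\alpha_k}$. For Lipschitz operators, such an average can have a bias of the same order. This suggests the following question.

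> If (1) is left untouched, what is the best rate that any replacement for (2) can achieve?

We define a **slow rule** to be any measurable way of computing $y_k$ from the iterates $x_0,\dots,x_k$, the observations $G(x_t,y_t;\xi_t)$ for $t<k$, and an independent random seed. There is no restriction on memory or computation. A slow rule also knows the fast samples, since $F(x_t,y_t;\xi_t)=(x_t-x_{t+1})/\alpha_t$.

### 1.1 Motivating applications

The first example is stochastic gradient descent (SGD) with averaging. Take $F(x,y)=\nabla f(x)$ and $G(x,y)=y-x$. Then (1) is SGD, and (2) with $\beta_k=1/(k+1)$ is Polyak–Ruppert averaging, which attains the rate $1/k$ for sufficiently smooth $f$ [4]. A slow rule is here an arbitrary post-processing of the SGD trajectory. Our question is how accurately that trajectory determines the minimizer when $\nabla f$ is only Lipschitz.

The second example is a leader who sets a price or an incentive $y$, while a follower learns its response $x$ by (1). The leader observes the follower, but chooses neither its algorithm nor its step sizes. Slow rules are exactly the strategies open to the leader.

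### 1.2 Main contributions

Let $C$ be the mixing time of the chain, and put

$$r_k=C\alpha_k\min\{1,\ d/\log k\}.\tag{3}$$

Under the assumptions of [3] we construct a slow rule with mean square error $\mathcal O(r_k)$. For $d\ge2$ we prove that every slow rule has worst-case error $\Omega(r_k)$. The constants do not depend on $C$, $d$ or $\alpha_0$.

The same analysis gives a Chung-type law for nonsmooth SA: the closest approaches of the iterates to the root are at distance $\mathcal O(\sqrt{r_k})$, and this order is attained. Finally, if the sampled operators need not be Lipschitz, no slow rule beats the order $\alpha_k$.

### 1.3 Related works

For linear operators, the slow iterate of (1)–(2) converges at the rate $\beta_k$ [5, 6]. This persists under local linearity [7, 8]. Without such regularity, the bound of [3] was followed by $\mathcal O(k^{-2/3})$ for contractions with Markovian noise [9], and by $\mathcal O(k^{-a})$, $1/2<a<1$, for martingale noise [10]. The rate $1/k$ is available if the fast recursion is changed, either through step sizes of order $1/k$ [10] or through operator averaging [11]. Our lower bound shows that some change of the fast recursion is necessary.

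The lower bounds in [8, 12, 13] concern the particular update (2). The closest work is that of Sarkar and Aggarwal [12]. In a local normal form they prove that $k^{-a}$ is sharp for (2) with a Lipschitz remainder, and they stress that this is not an information-theoretic obstruction. They recover $1/k$ by correcting the slow update when the nonlinear remainder is observed separately. They leave open the extension to general recursions, and mention batching with a frozen slow iterate as a candidate. Extrapolation is also known to cancel the leading bias of certain nonsmooth constant-step recursions [14]. Theorem 1 determines what all corrections of the slow update can achieve over the class of [3]. We know of no earlier $o(\alpha_k)$ guarantee for this class, and of no earlier lower bound for arbitrary slow rules.

Several of our tools are borrowed. Local averaging at points that one does not control is the idea of passive SA [15, 16]. Small-ball estimates go back to Chung [17], and the Laplace transform method for them is surveyed in [18]. For the Markov chain we use the Poisson equation [19] and conditioning on the past [20, 3]. Subtracting accumulated noise from the iterates is also the main device of [10]. The lower bounds use the standard two-point argument.

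## 2 Main Results

We first describe the class of problems. We then introduce the slow rule and the hard instances, and state four lemmas from which the rates follow.

### 2.1 Main Assumptions

Fix $B\ge2$, $0<\mu\le1/2$ and $C\ge1$.

**Assumption 1.** For every $\xi$ and all $x,x',y,y'$,

$$\|F(x,y;\xi)-F(x',y';\xi)\|\le B(\|x-x'\|+\|y-y'\|),\qquad \|F(0,0;\xi)\|\le B,$$

and the same holds for $G$. The starting point satisfies $\|x_0\|\le B$.

**Assumption 2.** For all $x,x',y$,

$$\langle x-x',F(x,y)-F(x',y)\rangle\ge\mu\|x-x'\|^2 .$$

Let $H(y)$ be the unique root of $F(\cdot,y)$, and let $g(y)=G(H(y),y)$. There is a root $y^\star$ of $g$ such that $\langle y-y^\star,g(y)\rangle\ge\mu\|y-y^\star\|^2$ for all $y$.

**Assumption 3.** The transition kernel $P$ of $\{\xi_k\}$ satisfies $\|P^k(\xi,\cdot)-\pi\|_{TV}\le e^{-k/C}$ for all $k$ and $\xi$.

These are the assumptions of [3], with common constants and with mixing in its total variation form. We write $\mathcal P_d$ for the class of problems that satisfy them.

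Put $L=B(1+B/\mu)$ and $R=L/\mu$. Strong monotonicity shows that $H$ is $(B/\mu)$-Lipschitz and $\|H(0)\|\le B/\mu$. Hence $g$ is $L$-Lipschitz, $\|g(0)\|\le L$ and $\|y^\star\|\le R$. For a bounded function $\phi$ with values in a finite-dimensional normed space, Assumption 3 gives

$$\|P^l\phi(\xi)-\mathbb E_\pi\phi\|\le2e^{-l/C}\sup\|\phi\|.\tag{4}$$

**Constants.** The letters $K$ and $c$ denote positive constants that depend only on $a,B,\mu$. The letter $M$ denotes a constant that may also depend on $\alpha_0$ and $C$, and "large" means above a threshold of this second kind. Constants may change from line to line. None depends on $d$ or on the problem.

Note that $r_k$ is nonincreasing, and that $\alpha_k/\log k\le r_k\le C\alpha_k$ for $k\ge3$. We set $\mathcal Q_t=\sigma(\xi_0,\dots,\xi_{t-1})$. We also fix a smooth cutoff $\chi(x)$, a function of $\|x\|$ only, equal to $1$ for $\|x\|\le1/2$ and to $0$ for $\|x\|\ge1$.

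### 2.2 Preliminaries

The following heuristic explains (3). The fast iterate remembers about $1/\alpha_k$ steps. Over such a stretch, the accumulated noise stays within $\epsilon\sqrt{\alpha_k}$ with probability about $\exp(-Cd/\epsilon^2)$ in the worst case. Polynomially many stretches are available, so one can hope to see $\epsilon^2\approx Cd/\log k$. A good slow rule should use only the samples from these rare close approaches, and it must recognize them without knowing $H(y)$.

**The slow rule.** Let $\beta=\mu/L^2$, $\delta=\mu^2/(2L^2)$, $k_0=1$ and $k_{j+1}=\lceil(1+\delta)k_j\rceil$. During the epoch $k_j\le t<k_{j+1}$ we hold $y_t=\bar y_j$, starting from $y_0=\bar y_0=0$. When discussing one epoch we write

$$k=k_j,\quad k'=k_{j+1},\quad y=\bar y_j,\quad \hat x_t=x_t-H(y),\quad \tau=\lceil\log^2k\rceil,\quad N=\lceil k^{(1+a)/2}\rceil .$$

At the end of the epoch the rule takes three steps.

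1. For each $s\in[k,k')$ and each radius $h\in\mathcal H=\{2^{-i}:0\le i\le\log_2k\}$, list the times $t\in[s+\tau,k')$ with $\|x_{t-\tau}-x_s\|\le h$. Call $(s,h)$ *admissible* if the list has at least $N$ entries. In that case, let $\hat F_{s,h}$ and $\hat G_{s,h}$ be the averages of $F(x_t,y;\xi_t)$ and $G(x_t,y;\xi_t)$ over the first $N$ entries.
2. Select an admissible pair that minimizes the score $\|\hat F_{s,h}\|+h$, and set $\hat g_j=\hat G_{s,h}$. If no pair is admissible, set $\hat g_j=0$.
3. Let $\bar y_{j+1}$ be the projection of $\bar y_j-\beta\hat g_j$ onto the ball $\{\|y\|\le R\}$.

The delay $\tau$ makes each sample nearly independent of the decision to use it. The rule does not need to know $C$. The first two lemmas show that close approaches are frequent enough and that the local averages are accurate.

**Lemma 1.** There is a constant $K_0=K_0(a,B,\mu)$ with the following property. In an epoch with $k$ large, with probability at least $1-M/k$, at least $N$ times $t\in[k,k'-\tau)$ satisfy $\|\hat x_t\|^2\le K_0r_k$.

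**Lemma 2.** In an epoch with $k$ large, with probability at least $1-M/k$, all admissible pairs satisfy

$$\max\big\{\|\hat F_{s,h}-F(x_s,y)\|,\ \|\hat G_{s,h}-G(x_s,y)\|\big\}\le Bh+\sqrt{r_k}\,(1+\|\hat x_s\|).$$

**The hard instances.** Let $d\ge2$, and let $e_1,\dots,e_d$ be the standard basis. We use objectives on which gradient descent turns an error in any direction into a push along $e_d$.

**Lemma 3.** There are an absolute constant $\theta\in(0,1/8]$ and $C^1$ functions $f_\sigma$ on $\mathbb R^d$, indexed measurably by binary sequences $\sigma=(\sigma_0,\sigma_1,\dots)$, with the following properties.

(a) $\nabla f_\sigma$ is $\frac32$-Lipschitz and $\frac12$-strongly monotone. Its root is $x^\star_\sigma=\theta\sum_j\sigma_j4^{-j}e_1$.

(b) $\langle e_d,\nabla f_\sigma(x)\rangle\le\langle e_d,x-x_\sigma^\star\rangle-\frac1{24}\|x-x_\sigma^\star\|$ for all $x$.

(c) If $\sigma$ and $\sigma'$ differ only in digit $j$, then $\nabla f_\sigma(x)=\nabla f_{\sigma'}(x)$ whenever $\|x-x_\sigma^\star\|\ge2\cdot4^{-j}$.

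The chain is $\xi_t=(U_t,\omega_t)$. The vector $U_0$ is uniform on $[-1,1]^{d-1}$. At each later step it is redrawn from this law with probability $1-e^{-1/C}$, and is otherwise unchanged. The $\omega_t$ are i.i.d. uniform on $[-1,1]$ and independent of $U$. Set

$$F(x,y;\xi_t)=\nabla f_\sigma(x)+\eta_t,\qquad \eta_t=\frac{(U_t,0)}{2\sqrt{d-1}}+\frac{\omega_t}{2}e_1,\qquad G(x,y;\xi_t)=y-x,\qquad x_0=e_1.\tag{5}$$

The chain is stationary from its first redraw on, so Assumption 3 holds. Since $\|\eta_t\|\le1$ and $\|x_\sigma^\star\|\le1/6$, these problems belong to $\mathcal P_d$, with $y^\star=x^\star_\sigma$. Their fast iterates do not depend on the slow rule.

**Lemma 4.** There is an absolute constant $c_0>0$ such that, for every problem (5) and all large $t$,

$$\mathbb P\big(\|x_t-x_\sigma^\star\|\le c_0\sqrt{r_t}\big)\le t^{-2}.$$

### 2.3 Convergence Rates

**Theorem 1.** There are constants $c,K>0$ depending only on $a,B,\mu$, and $\mathcal K^\star$ depending only on $a,B,\mu,\alpha_0,C$, such that the following holds.

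(i) For $d\ge1$ and $k\ge\mathcal K^\star$, the slow rule of Section 2.2 satisfies

$$\sup_{\mathcal P_d}\mathbb E\|y_k-y^\star\|^2\le K\,C\alpha_k\min\{1,d/\log k\}.$$

(ii) For $d\ge2$ and $k\ge\mathcal K^\star$, every slow rule satisfies

$$\sup_{\mathcal P_d}\mathbb E\|y_k-y^\star\|^2\ge c\,C\alpha_k\min\{1,d/\log k\}.$$

Moreover, for every slow rule there is a single problem of the form (5) on which $\mathbb E\|y_k-y^\star\|^2\ge cr_k$ for infinitely many $k$.

*Proof of (i).* Consider an epoch with $k$ large, on the intersection of the events in Lemmas 1 and 2. Let $s_0$ be the first of the times given by Lemma 1. Choose $h_0\in\mathcal H$ between $2\sqrt{K_0r_k}$ and $4\sqrt{K_0r_k}$. The iterates at all those times lie within $h_0$ of $x_{s_0}$, so $(s_0,h_0)$ is admissible. Since $\|F(x_{s_0},y)\|\le B\|\hat x_{s_0}\|$, Lemma 2 bounds its score by $K\sqrt{r_k}$.

The selected pair $(s,h)$ has no larger score. Hence $h\le K\sqrt{r_k}$ and

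$$\mu\|\hat x_s\|\le\|F(x_s,y)\|\le K\sqrt{r_k}+\sqrt{r_k}\,\|\hat x_s\|.$$

For large $k$ this gives $\|\hat x_s\|\le K\sqrt{r_k}$. Applying Lemma 2 to $G$, we obtain

$$\|\hat g_j-g(\bar y_j)\|\le K\sqrt{r_{k_j}}\quad\text{with probability at least }1-M/k_j.\tag{6}$$

By Assumption 2,

$$\|y-\beta g(y)-y^\star\|^2\le(1-2\beta\mu+\beta^2L^2)\|y-y^\star\|^2\le(1-\delta)^2\|y-y^\star\|^2 .$$

Both $\bar y_{j+1}$ and $y^\star$ lie in the ball of radius $R$, so

$$\|\bar y_{j+1}-y^\star\|\le(1-\delta)\|\bar y_j-y^\star\|+\min\{\beta\|\hat g_j-g(\bar y_j)\|,\,2R\}.$$

By (6) and $1/k=o(r_k)$, the last term has $L^2$ norm at most $K\sqrt{r_{k_j}}$ for large $j$.

For large $j$ we also have $r_{k_j}\le(1+\delta)r_{k_{j+1}}$, because $a<1$. Therefore $E_j=(\mathbb E\|\bar y_j-y^\star\|^2/r_{k_j})^{1/2}$ satisfies

$$E_{j+1}\le(1-\delta/2)E_j+K .$$

At the first index from which this holds we have $E_j\le M$. Hence $E_j\le2K/\delta+1$ for all large $j$. Finally, $r_{k_j}\le(1+\delta)r_t$ throughout epoch $j$, which proves (i).

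*Proof of (ii).* Consider a problem (5), and put $\epsilon=c_0\sqrt{r_k}$. Let $A$ be the event that $\|x_t-x^\star_\sigma\|>\epsilon$ for all $t\le k$.

Choose $t_0$ so that Lemma 4 applies for $t\ge t_0$ and $\sum_{t\ge t_0}t^{-2}\le1/4$. Since $r_t$ is nonincreasing, the times in $[t_0,k]$ contribute at most $1/4$ to $\mathbb P(A^c)$. For $1\le t<t_0$, condition on all the noise except $\omega_{t-1}$. The first coordinate of $x_t$ is then uniform on an interval of length $\alpha_{t-1}$, so time $t$ contributes at most $2\epsilon/\alpha_{t-1}$. Time $0$ contributes nothing once $\epsilon<5/6$. Thus $\mathbb P(A)\ge1/2$ for large $k$, uniformly in $\sigma$.

Choose $j$ with $\epsilon/8<4^{-j}\le\epsilon/2$, and let $\sigma'$ be $\sigma$ with digit $j$ flipped. Run both problems with the same noise and the same seed. On $A$, Lemma 3(c) and induction show that they produce the same $x_0,\dots,x_k$ and the same observations. They therefore produce the same $y_k$, although their solutions are $\theta4^{-j}$ apart. Writing

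$$q_k(\sigma)=\mathbb P_\sigma\big(\|y_k-x^\star_\sigma\|\ge\theta\epsilon/16\big),$$

we obtain $q_k(\sigma)+q_k(\sigma')\ge1/2$.

Averaging over i.i.d. uniform digits gives $\int q_k(\sigma)\,d\sigma\ge1/4$ for all large $k$. This proves the minimax bound. Since $q_k\le1$, the reverse Fatou lemma gives $\int\limsup_kq_k(\sigma)\,d\sigma\ge1/4$. Some $\sigma$ therefore has $q_k(\sigma)\ge1/5$ infinitely often, which proves the last claim. ∎

**Remark 1.** The coupling shows that (ii) remains true if the rule is also shown the variables $\xi_t$. The instances (5) have no noise along $e_d$, which the assumptions allow. We do not claim that $r_k$ is sharp for $d=1$, or on subclasses with nondegenerate noise.

The same lemmas give an analogue of Chung's law [17] for ordinary SA.

**Corollary 1.** Consider a problem in $\mathcal P_d$ in which $F(x,y;\xi)$ does not depend on $y$. Then almost surely

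$$\liminf_{k\to\infty}\frac{\log k}{\alpha_k}\|x_k-x^\star\|^2\le K\,Cd .$$

For $d\ge2$ and the SGD recursions (5), this lower limit is almost surely at least $c_0^2\,Cd$.

*Proof.* The sequence $\{x_k\}$ does not depend on the slow rule, and $r_k=Cd\,\alpha_k/\log k$ once $\log k\ge d$. Apply the Borel–Cantelli lemma to Lemma 1, using $\sum_j1/k_j<\infty$, and to Lemma 4. ∎

In [3], Lipschitz continuity of the *samples* serves to control the Markovian bias. Without it, the logarithmic gain is lost even for independent samples.

**Theorem 2.** Let $d\ge2$, and require the Lipschitz condition of Assumption 1 only for the mean operators. For every slow rule and every $k$, there is a problem with i.i.d. samples and bounded noise on which

$$\mathbb E\|y_k-y^\star\|^2\ge c\min\{1,1/\alpha_0\}\,\alpha_k .$$

*Proof.* We use the familiar fact that tangential noise makes the radius deterministic. Let $\xi_t$ be i.i.d. uniform signs, and let $u(x)$ be a measurable choice of unit vector orthogonal to $x$. Take $x_0=e_1$, $G=y-x$ and $F(x,y;\xi)=x+\xi u(x)$. Then

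$$\|x_{t+1}\|^2=(1-\alpha_t)^2\|x_t\|^2+\alpha_t^2 .$$

Let $c_1=\min\{1/2,1/\alpha_0\}$. Since $c_1\alpha_t(1-\alpha_t)^2+\alpha_t^2\ge c_1\alpha_t$, induction gives $\|x_t\|^2\ge c_1\alpha_t$ for all $t$.

Put $h=\sqrt{c_1\alpha_k}$. In a second problem, keep the noise and replace the mean field $x$ by the gradient of $\frac12\|x\|^2-\theta'h\,\chi(x/h)\langle e_1,x\rangle$. For a small absolute constant $\theta'>0$, the Hessian is within $1/2$ of the identity and the root is $\theta'he_1$. The two fields agree on $\{\|x\|\ge h\}$. Both problems therefore yield the same $y_k$, and one of them has mean square error at least $(\theta'h)^2/4$. ∎

This proof uses only that $\alpha_k$ is nonincreasing, and its noise is a bounded martingale difference sequence. Hence no slow rule can improve the $\mathcal O(k^{-a})$ bound of [10] in the noise model of that paper.

## 3 Proof of Main Lemmas

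For Lemmas 1 and 2, fix an epoch with $k$ large and put

$$\alpha=\alpha_k,\qquad \ell=\log k,\qquad n=\lceil\ell^2/\alpha\rceil,\qquad\rho=1-\mu\alpha/4 .$$

Throughout the epoch $\alpha/2\le\alpha_t\le\alpha$. The point $y$ is $\mathcal Q_k$-measurable, with $\|y\|\le R$. Define

$$\bar F(u)=F(H(y)+u,y),\qquad\psi(u,\xi)=F(H(y)+u,y;\xi)-\bar F(u).$$

Then $\psi$ is $2B$-Lipschitz in $u$, $\|\psi(u,\xi)\|\le K(1+\|u\|)$, and

$$\hat x_{t+1}=\hat x_t-\alpha_t\bar F(\hat x_t)-\alpha_t\psi(\hat x_t,\xi_t),\qquad\|\hat x_{t+1}-\hat x_t\|\le K\alpha(1+\|\hat x_t\|).\tag{7}$$

Let $\Psi(u,\cdot)=\sum_{l\ge1}P^l\psi(u,\cdot)$, and set

$$D_t(u)=\psi(u,\xi_t)+\Psi(u,\xi_t)-\Psi(u,\xi_{t-1}),\qquad D_t=D_t(0),$$

$$p_t=\alpha_t\Psi(\hat x_t,\xi_{t-1}),\qquad\varepsilon_t=p_{t+1}-\alpha_t\Psi(\hat x_t,\xi_t).$$

These definitions give the identity

$$\alpha_t\psi(\hat x_t,\xi_t)=\alpha_tD_t(\hat x_t)+p_t-p_{t+1}+\varepsilon_t.\tag{8}$$

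Let $\Sigma$ be the covariance of $D_t$ when $y$ is fixed and the chain is stationary. We need three technical lemmas, which are proved in the appendix.

**Lemma 5.** For $k\le s\le t$ in the epoch, the following hold.

(a) $D_t$ and $D_t(\hat x_t)$ have zero mean given $\mathcal Q_t$, and

$$\|D_t\|\le M,\quad\|D_t(\hat x_t)-D_t\|\le M\|\hat x_t\|,\quad\|p_t\|\le M\alpha(1+\|\hat x_t\|),\quad\|\varepsilon_t\|\le M\alpha^2(1+\|\hat x_t\|).$$

(b) $\operatorname{tr}\Sigma\le KC$, and $\mathbb E[D_tD_t^T\mid\mathcal Q_s]-\Sigma$ has nuclear norm at most $Me^{-(t-s)/C}$.

(c) $\mathbb E[\|\hat x_t\|^2\mid\mathcal Q_s]\le M\big(e^{-\mu\alpha(t-s)/2}\|\hat x_s\|^2+\alpha\big)$, and $\mathbb E\|\hat x_t\|^2\le M$.

In the next two lemmas $t\in[k+2n,k')$, and the index $q$ ranges over $[t-n,t)$.

**Lemma 6.** For deterministic vectors $b_q\in\mathbb R^d$,

$$\Big|\mathbb E\big[e^{\mathrm i\sum_q\langle b_q,D_q\rangle}\mid\mathcal Q_{t-2n}\big]-e^{-\frac12\sum_qb_q^T\Sigma b_q}\Big|\le M\sum_q\big(\|b_q\|^3+e^{-n/C}\|b_q\|^2\big).$$

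**Lemma 7.** Define $v_q\in\mathbb R^n$ by $(v_q)_i=\alpha_q(\alpha\rho^{i-1})^{1/2}\mathbf 1\{i\ge t-q\}$, and let $\Gamma=\sum_qv_qv_q^T$. Then $\|v_q\|\le K\alpha$ and $\operatorname{tr}\Gamma\le K\alpha$. The $m$-th largest eigenvalue satisfies $\lambda_m(\Gamma)\le K\alpha/m^2$.

### 3.1 Proof of Lemma 1

Put $\gamma=\min\{a,1-a\}/4$. Steps 1 and 2 show that, for $t\in[k+2n,k')$,

$$\mathbb P\big(\|\hat x_t\|^2\le K_0r_k\mid\mathcal Q_{t-2n}\big)\ge k^{-\gamma}\qquad\text{on the event }\{\|\hat x_{t-2n}\|\le k\}.\tag{9}$$

In these two steps we work on this event and condition on $\mathcal Q_{t-2n}$. By Lemma 5(c), $\mathbb E\|\hat x_q\|^2\le M\alpha$ for $t-n\le q\le t$.

*Step 1: quiet noise forces a close approach.* For $0\le i\le n$ let

$$S_i=\sum_{q=t-i}^{t-1}\alpha_q\psi(\hat x_q,\xi_q),\qquad w_i=\sum_{q=t-i}^{t-1}\alpha_qD_q .$$

By (8), Lemma 5(a) and the orthogonality of martingale differences,

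$$\mathbb E\|S_i-w_i\|\le M\alpha\sqrt{n\alpha}+M\alpha+Mn\alpha^2\le M\alpha\ell^2.\tag{10}$$

The sequence $z_q=\hat x_q-S_{t-q}$ satisfies $z_t=\hat x_t$ and $z_{q+1}=z_q-\alpha_q\bar F(z_q+S_{t-q})$. Strong monotonicity and Lipschitz continuity give $\|z-\alpha_q\bar F(z)\|\le\rho\|z\|$ for large $k$. Hence

$$\|\hat x_t\|\le\rho^n\|z_{t-n}\|+B\alpha\sum_{i=1}^n\rho^{i-1}\|S_i\| .$$

Here $\rho^n\le e^{-\mu\ell^2/4}$, $\mathbb E\|z_{t-n}\|\le M\ell^2$ and $\alpha\sum_i\rho^{i-1}\le4/\mu$. By (10) and the Cauchy–Schwarz inequality,

$$\|\hat x_t\|\le KW+\mathcal E,\qquad W^2=\alpha\sum_{i=1}^n\rho^{i-1}\|w_i\|^2,\qquad\mathcal E\ge0,\quad\mathbb E\mathcal E\le M\alpha\ell^2.\tag{11}$$

In particular, $\mathbb P(\mathcal E>\sqrt{r_k})\le M\ell^3\sqrt\alpha$.

*Step 2: the probability of quiet noise.* The quantity $W$ is the Frobenius norm of the $d\times n$ matrix $\sum_qD_qv_q^T$.

Suppose first that $d\ge\ell$, so that $r_k=C\alpha$. Lemmas 5(b) and 7 give

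$$\mathbb EW^2=\sum_q\|v_q\|^2\,\mathbb E\|D_q\|^2\le KC\alpha .$$

By Markov's inequality, $\mathbb P(W^2\le Kr_k)\ge1/2$.

Now suppose that $d<\ell$. Let $Z$ be an independent $d\times n$ matrix with i.i.d. standard normal entries. For $\kappa>0$ put $b_q=\sqrt\kappa\,Zv_q$. Integrating over $Z$ gives

$$\mathbb Ee^{\mathrm i\sum_q\langle b_q,D_q\rangle}=\mathbb Ee^{-\kappa W^2/2},\qquad\mathbb Ee^{-\frac12\sum_qb_q^T\Sigma b_q}=\prod_{l,m}\big(1+\kappa\lambda_l(\Sigma)\lambda_m(\Gamma)\big)^{-1/2}.$$

For $u\ge0$ we have $\sum_{m\ge1}\log(1+u/m^2)\le\int_0^\infty\log(1+u/s^2)\,ds\le4\sqrt u$. By Lemmas 7 and 5(b),

$$\sum_{l,m}\log\big(1+\kappa\lambda_l(\Sigma)\lambda_m(\Gamma)\big)\le K\sqrt{\kappa\alpha}\sum_l\sqrt{\lambda_l(\Sigma)}\le K_1\sqrt{\kappa\alpha Cd}.$$

Choose $\kappa=\gamma^2\ell^2/(K_1^2\alpha Cd)$. The product above is then at least $k^{-\gamma/2}$.

With this choice, $\mathbb E\|b_q\|^3\le K(\kappa d\alpha^2)^{3/2}\le M\ell^3\alpha^{3/2}$. Apply Lemma 6 for fixed $Z$ and then average over $Z$. This yields

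$$\mathbb Ee^{-\kappa W^2/2}\ge k^{-\gamma/2}-M\ell^5\sqrt\alpha .$$

The left side is at most $\mathbb P(W^2\le2\ell/\kappa)+1/k$, and $2\ell/\kappa=2K_1^2\gamma^{-2}r_k$.

Since $\gamma<a$, in both cases $\mathbb P(W^2\le Kr_k)\ge k^{-\gamma/2}/2$ for large $k$. Together with (11), this proves (9).

*Step 3: counting.* For $t\in[k+2n,k'-\tau)$, let $I_t$ be the indicator that $\|\hat x_t\|^2\le K_0r_k$ or $\|\hat x_{t-2n}\|>k$. It is $\mathcal Q_t$-measurable, and (9) gives $\mathbb E[I_t\mid\mathcal Q_{t-2n}]\ge k^{-\gamma}$.

Each residue class modulo $2n$ contains at least $m=\lfloor\delta k/(4n)\rfloor$ of these times. Summing over the first $m$ of them and conditioning successively, we get

$$\mathbb Ee^{-\sum I_t}\le e^{-(1-1/e)mk^{-\gamma}},\qquad\text{so}\qquad\mathbb P\Big(\sum I_t\le\tfrac12mk^{-\gamma}\Big)\le e^{-mk^{-\gamma}/8}.$$

Because $mk^{-\gamma}\ge k^{1-a-\gamma}/(M\ell^2)$, a union bound over the $2n$ classes costs less than $1/k$. By Lemma 5(c), the probability that $\|\hat x_t\|>k$ somewhere in the epoch is at most $M/k$. Outside these events, the number of close approaches is at least

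$$nmk^{-\gamma}\ge\delta k^{1-\gamma}/5\ge N. \qquad ∎$$

### 3.2 Proof of Lemma 2

We treat $F$; the argument for $G$ is identical. Fix $(s,h)$, and let $J_t$ be the indicator that $t$ is among the first $N$ entries of its list. Then $J_t$ is $\mathcal Q_{t-\tau}$-measurable and $\sum_tJ_t\le N$.

If $J_t=1$, then (7), $h\le1$ and $\alpha\tau\to0$ give

$$\|x_t-x_s\|\le h+K\alpha\tau(1+\|\hat x_s\|).$$

Since $\alpha\tau=o(\sqrt{r_k})$, replacing $x_t$ by $x_s$ changes $\hat F_{s,h}$ by at most $Bh+\frac12\sqrt{r_k}(1+\|\hat x_s\|)$.

It remains to bound $X=N^{-1}\sum_tJ_t\phi(\xi_t)$, where $\phi=\psi(\hat x_s,\cdot)/(1+\|\hat x_s\|)$. The function $\phi$ is $\mathcal Q_s$-measurable, bounded by $K$, and centered under $\pi$. Write

$$\phi(\xi_t)=\sum_{l=0}^{\tau}\Delta_{t,l}+P^{\tau+1}\phi(\xi_{t-\tau-1}),\qquad\Delta_{t,l}=P^l\phi(\xi_{t-l})-P^{l+1}\phi(\xi_{t-l-1}).$$

For fixed $l\le\tau$, the terms $J_t\Delta_{t,l}$ are martingale differences for the filtration $(\mathcal Q_{t-l+1})_t$. By (4) their norms are at most $KJ_te^{-l/C}$.

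Burkholder's inequality [21] states that martingale differences $d_t$ in a Hilbert space satisfy

$$\Big\|\sum_td_t\Big\|_{L^\nu}\le(\nu-1)\Big\|\Big(\sum_t\|d_t\|^2\Big)^{1/2}\Big\|_{L^\nu},\qquad\nu\ge2 .$$

Take $\nu=16/(1-a)$ and sum over $l$. This gives $\|X\|_{L^\nu}\le MN^{-1/2}+Ke^{-\tau/C}\le MN^{-1/2}$.

Since $Nr_k\ge k^{(1-a)/2}/(M\ell)$, Markov's inequality gives $\mathbb P(\|X\|>\frac12\sqrt{r_k})\le k^{-3}$ for large $k$. There are at most $k^2$ pairs, so a union bound completes the proof. ∎

### 3.3 Proof of Lemma 3

All constants in this proof are absolute, and derivatives are measured in operator norm. Let

$$f(x)=\tfrac12\|x\|^2-\tfrac1{12}\langle e_d,x\rangle\|x\| .$$

For $x\ne0$ and $u=x/\|x\|$,

$$\nabla f(x)=x-\tfrac{\|x\|}{12}\big(e_d+\langle e_d,u\rangle u\big),\qquad\nabla^2f(x)=I-\tfrac1{12}\big(e_du^T+ue_d^T+\langle e_d,u\rangle(I-uu^T)\big).$$

It follows that $\|\nabla^if(x)\|\le K\|x\|^{2-i}$ for $0\le i\le3$, and that

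$$\|\nabla^2f(x)-I\|\le\tfrac14,\qquad\langle e_d,\nabla f(x)\rangle\le\langle e_d,x\rangle-\tfrac1{12}\|x\|.\tag{12}$$

We shift the minimizer slightly at each scale. Let $h_j=4^{-j}$, $o_0=0$ and $o_{j+1}=o_j+\theta\sigma_jh_je_1$. Let $\mathcal B_j$ be the closed ball of radius $h_j$ about $o_j$. For $\theta\le1/8$, the ball $\mathcal B_{j+1}$ lies within distance $3h_j/8$ of $o_j$, and the balls shrink to $x_\sigma^\star$.

Put $f_\sigma=f$ outside $\mathcal B_0$ and $f_\sigma(x^\star_\sigma)=0$. On $\mathcal B_j\setminus\mathcal B_{j+1}$ put

$$f_\sigma(x)=f(x-o_j)+\chi\Big(\frac{x-o_j}{h_j}\Big)\big[f(x-o_{j+1})-f(x-o_j)\big].$$

The pieces match to all orders, so $f_\sigma$ is smooth away from $x_\sigma^\star$.

A point $x\in\mathcal B_j\setminus\mathcal B_{j+1}$ is at distance between $h_j/8$ and $2h_j$ from every point of the segment $[o_j,x_\sigma^\star]$. This segment contains $o_{j+1}$ and has length at most $2\theta h_j$. For any two of its points $o,o'$, the mean value theorem gives

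$$\|\nabla^if(x-o)-\nabla^if(x-o')\|\le K\theta h_j^{2-i},\qquad i=0,1,2 .$$

The $i$-th derivative of the rescaled cutoff is at most $Kh_j^{-i}$. By the product rule,

$$\|\nabla^if_\sigma(x)-\nabla^if(x-x_\sigma^\star)\|\le K\theta\|x-x_\sigma^\star\|^{2-i},\qquad i=0,1,2.\tag{13}$$

Outside $\mathcal B_0$, the mean value theorem gives (13) directly.

Fix $\theta\le1/8$ so that $K\theta\le1/24$ in (13). Then $f_\sigma$ is $C^1$ and $\nabla f_\sigma(x_\sigma^\star)=0$. By (12) and (13), $\|\nabla^2f_\sigma-I\|\le1/2$ away from $x^\star_\sigma$, and integration along segments gives (a). The same two displays give (b).

The ball $\mathcal B_j$ and the values of $f_\sigma$ outside it depend only on $\sigma_0,\dots,\sigma_{j-1}$. This gives (c) and measurability in $\sigma$. ∎

### 3.4 Proof of Lemma 4

In this proof $K$ and $c$ are absolute constants, and we use the local notation

$$u_q=x_q-x_\sigma^\star,\qquad\alpha=\alpha_t,\qquad m=\Big\lceil\frac{4\log t}{d-1}\Big\rceil,\qquad b=\Big\lfloor\frac1{(m+1)\alpha}\Big\rfloor,\qquad n=(m+1)b .$$

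For large $t$ we have $1/(2\alpha)\le n\le1/\alpha\le t/2$ and $b\ge t^a/(M\log t)$. Also $\alpha\le\alpha_q\le2\alpha$ for $t-n\le q<t$.

*Step 1: a close approach forces quiet noise.* The noise is orthogonal to $e_d$, so Lemma 3(b) gives

$$\langle e_d,u_{q+1}\rangle\ge(1-\alpha_q)\langle e_d,u_q\rangle+\tfrac1{24}\alpha_q\|u_q\| .$$

Iterate this from the first index at which $\alpha_q\le1/2$. At that index $\|u_q\|\le M$ surely, so for large $t$ the initial term is at least $-1/t$. Keeping only the last $n$ of the remaining nonnegative terms, we get

$$\alpha\sum_{q=t-n}^{t-1}\|u_q\|\le K\big(\|u_t\|+1/t\big).\tag{14}$$

Suppose that $\|u_t\|\le\epsilon$, where $\epsilon\ge1/t$. Split the window $[t-n,t)$ into $b$ progressions with step $b$. By (14), some $s\in[t-n,t-n+b)$ satisfies $\sum_{i=0}^m\|u_{s+ib}\|\le Km\epsilon$.

For $1\le i\le m$, let $\mathcal I_i=[s+(i-1)b,\,s+ib)$ and

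$$T_i=\sum_{q\in\mathcal I_i}\alpha_q\eta_q=u_{s+(i-1)b}-u_{s+ib}-\sum_{q\in\mathcal I_i}\alpha_q\nabla f_\sigma(x_q).$$

Since $\|\nabla f_\sigma(x_q)\|\le\frac32\|u_q\|$, another use of (14) gives $\sum_i\|T_i\|\le Km\epsilon$.

Put $T_{i,l}=2\sqrt{d-1}\,\langle e_l,T_i\rangle$ for $1\le l\le d-1$. There are $J=m(d-1)$ of these numbers, and the Cauchy–Schwarz inequality gives

$$\sum_{i,l}|T_{i,l}|\le K_2J\epsilon.\tag{15}$$

*Step 2: quiet noise is unlikely.* Fix $s$. Cut each $\mathcal I_i$ into segments of length $2\lceil C\rceil$, discarding any remainder. Call a segment *useful* if $U$ is redrawn in its first half and not in its second half. Segments are useful independently, each with probability at least $(1-e^{-1})e^{-2}$. Except on an event of probability at most $me^{-cb/C}$, each $\mathcal I_i$ therefore contains at least $cb/C$ useful segments.

Condition on redraw times with this property, and on all the $\omega_q$. The last value drawn in a useful segment of $\mathcal I_i$ enters $T_{i,l}$ with coefficient at least $C\alpha$. Given also the values drawn before $\mathcal I_i$, the variables $T_{i,1},\dots,T_{i,d-1}$ are independent. Each is a constant plus a sum of independent uniform variables, with variance at least

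$$V=cC\alpha^2b\ge cC\alpha/m\ge c\,r_t .$$

The last inequality uses $m\le9\max\{1,\log t/d\}$.

Such sums have log-concave densities, and a log-concave density on $\mathbb R$ is bounded by the reciprocal of its standard deviation [22, Lemma 5.5]. Multiplying the conditional densities shows that the vector $(T_{i,l})$ has density at most $V^{-J/2}$.

The set defined by (15) has volume $(2K_2J\epsilon)^J/J!\le(2eK_2\epsilon)^J$. Take $\epsilon=c_0\sqrt{r_t}$, with $c_0$ so small that $2eK_2\epsilon\le\sqrt V/e$. Note that $\epsilon\ge1/t$ for large $t$. The conditional probability of (15) is then at most $e^{-J}\le t^{-4}$.

A union bound over the $b\le t$ values of $s$ gives, for large $t$,

$$\mathbb P\big(\|u_t\|\le c_0\sqrt{r_t}\big)\le t\big(t^{-4}+me^{-cb/C}\big)\le t^{-2}. \qquad ∎$$

## References

[1] H. Robbins and S. Monro, "A stochastic approximation method," *Ann. Math. Statist.*, vol. 22, 1951.

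[2] V. S. Borkar, "Stochastic approximation with two time scales," *Systems & Control Letters*, vol. 29, 1997.

[3] T. T. Doan, "Finite-time convergence rates of nonlinear two-time-scale stochastic approximation under Markovian noise," arXiv:2104.01627, 2021.

[4] B. T. Polyak and A. B. Juditsky, "Acceleration of stochastic approximation by averaging," *SIAM J. Control Optim.*, vol. 30, 1992.

[5] V. R. Konda and J. N. Tsitsiklis, "Convergence rate of linear two-time-scale stochastic approximation," *Ann. Appl. Probab.*, vol. 14, 2004.

[6] M. Kaledin, E. Moulines, A. Naumov, V. Tadic, and H.-T. Wai, "Finite time analysis of linear two-timescale stochastic approximation with Markovian noise," in *COLT*, 2020.

[7] A. Mokkadem and M. Pelletier, "Convergence rate and averaging of nonlinear two-time-scale stochastic approximation algorithms," *Ann. Appl. Probab.*, vol. 16, 2006.

[8] Y. Han, X. Li, and Z. Zhang, "Finite-time decoupled convergence in nonlinear two-time-scale stochastic approximation," arXiv:2401.03893, 2024.

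[9] S. Chandak, S. U. Haque, and N. Bambos, "Finite-time bounds for two-time-scale stochastic approximation with arbitrary norm contractions and Markovian noise," arXiv preprint, 2025.

[10] S. Chandak, "$O(1/k)$ finite-time bound for non-linear two-time-scale stochastic approximation," arXiv:2504.19375, 2025.

[11] T. T. Doan, "Fast nonlinear two-time-scale stochastic approximation: Achieving $O(1/k)$ finite-sample complexity," arXiv:2401.12764, 2024.

[12] D. Sarkar and V. Aggarwal, "Nonlinear two-time-scale stochastic approximation: A sharp phase transition and how to beat it," arXiv:2606.14488, 2026.

[13] D. R. Lamouri, D. Baudry, and N. Gast, "The bias of nonlinear two-time-scale stochastic approximation under constant step-sizes," arXiv:2609.20409, 2026.

[14] Y. Zhang and Q. Xie, "Steady-state convergence of stochastic approximation," arXiv:2609.14922, 2026.

[15] A. V. Nazin, B. T. Polyak, and A. B. Tsybakov, "Passive stochastic approximation," *Automation and Remote Control*, vol. 50, 1989.

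[16] A. Akhavan, D. Gogolashvili, and A. B. Tsybakov, "Estimating the minimizer and the minimum value of a regression function under passive design," arXiv:2211.16457, 2022.

[17] K. L. Chung, "On the maximum partial sums of sequences of independent random variables," *Trans. Amer. Math. Soc.*, vol. 64, 1948.

[18] W. V. Li and Q.-M. Shao, "Gaussian processes: Inequalities, small ball probabilities and applications," in *Handbook of Statistics*, vol. 19, 2001.

[19] A. Benveniste, M. Métivier, and P. Priouret, *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

[20] R. Srikant and L. Ying, "Finite-time error bounds for linear stochastic approximation and TD learning," in *COLT*, 2019.

[21] D. L. Burkholder, "Sharp inequalities for martingales and stochastic integrals," *Astérisque*, vol. 157–158, 1988.

[22] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Structures & Algorithms*, vol. 30, 2007.

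## A Proof of Lemma 5

By (4) and $\sum_{l\ge1}e^{-l/C}\le C$, the function $\Psi$ is $KC$-Lipschitz in $u$ and satisfies $\|\Psi(u,\xi)\|\le KC(1+\|u\|)$.

(a) The conditional means vanish because $P(\psi+\Psi)=\Psi$. The first three bounds follow from the bounds on $\psi$ and $\Psi$. The bound on $\varepsilon_t$ also uses (7) and $\alpha_t-\alpha_{t+1}\le M\alpha^2$.

(b) Write $\psi_0=\psi(0,\cdot)$ and $\Psi_0=\Psi(0,\cdot)$. The vector $\Psi_0(\xi_{t-1})$ is the conditional mean of $(\psi_0+\Psi_0)(\xi_t)$. Stationarity therefore gives

$$\operatorname{tr}\Sigma=\mathbb E_\pi\|\psi_0+\Psi_0\|^2-\mathbb E_\pi\|\Psi_0\|^2=\mathbb E_\pi\big[\|\psi_0\|^2+2\langle\psi_0,\Psi_0\rangle\big]\le KC .$$

For fixed $y$, the matrix $\mathbb E[D_tD_t^T\mid\mathcal Q_t]$ is a function of $\xi_{t-1}$. It has nuclear norm at most $M$ and $\pi$-mean $\Sigma$. The second claim follows from (4).

(c) Let $\tilde x_t=\hat x_t-p_t$, which is $\mathcal Q_t$-measurable. For large $k$, part (a) gives $\|\tilde x_t\|\le2\|\hat x_t\|+M\alpha$ and $\|\hat x_t\|\le2\|\tilde x_t\|+M\alpha$. By (7) and (8),

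$$\tilde x_{t+1}=\tilde x_t-\alpha_t\bar F(\tilde x_t)-\alpha_tD_t(\hat x_t)+\varepsilon'_t,\qquad\|\varepsilon'_t\|\le M\alpha^2(1+\|\tilde x_t\|).$$

Expanding the square, we obtain for large $k$

$$\mathbb E[\|\tilde x_{t+1}\|^2\mid\mathcal Q_t]\le(1-2\mu\alpha_t)\|\tilde x_t\|^2+M\alpha^2(1+\|\tilde x_t\|^2)\le(1-\mu\alpha/2)\|\tilde x_t\|^2+M\alpha^2 .$$

Iteration gives the first bound, up to and including $t=k'$.

Now take $s=k$ and $t=k'$. Since $\|H(y)\|\le K$ and $\alpha(k'-k)\to\infty$, for large $j$ we get

$$\mathbb E\|x_{k_{j+1}}\|^2\le\tfrac12\mathbb E\|x_{k_j}\|^2+M .$$

Before that index, the iterates are surely bounded by $M$, by Assumption 1 and $\|y_t\|\le R$. Hence $\sup_j\mathbb E\|x_{k_j}\|^2\le M$. The first bound with $s=k$ now gives the second. ∎

## B Proof of Lemma 6

All expectations are conditional on $\mathcal Q_{t-2n}$. Let $Y_q=\sum_{l=t-n}^{q-1}\langle b_l,D_l\rangle$ and $s_q=b_q^T\Sigma b_q$. By Lindeberg's telescoping argument, the quantity to be bounded is at most

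$$\sum_q\big|\mathbb Ee^{\mathrm iY_{q+1}}-e^{-s_q/2}\,\mathbb Ee^{\mathrm iY_q}\big| .$$

Expand $e^{\mathrm i\langle b_q,D_q\rangle}$ to second order. The linear term has zero mean given $\mathcal Q_q$, and $|e^{-s/2}-1+s/2|\le s^{3/2}$ for $s\ge0$. The $q$-th summand is therefore at most

$$\tfrac12\big|\mathbb E\big[e^{\mathrm iY_q}\big(\langle b_q,D_q\rangle^2-s_q\big)\big]\big|+M\|b_q\|^3 .$$

Write $e^{\mathrm iY_q}=1+\sum_{l=t-n}^{q-1}(e^{\mathrm iY_{l+1}}-e^{\mathrm iY_l})$. The $l$-th difference is $\mathcal Q_{l+1}$-measurable and has modulus at most $M\|b_l\|$. Apply Lemma 5(b) with $s=t-2n$ to the constant term, and with $s=l+1$ to the $l$-th difference. The expectation above is then at most

$$M\|b_q\|^2\Big(e^{-n/C}+\sum_{l<q}\|b_l\|e^{-(q-l-1)/C}\Big)$$

in modulus. Sum over $q$ and use $\|b_l\|\|b_q\|^2\le\|b_l\|^3+\|b_q\|^3$. ∎

## C Proof of Lemma 7

Summing geometric series gives

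$$\|v_q\|^2\le\frac{\alpha^3}{1-\rho}=\frac{4\alpha^2}{\mu},\qquad\operatorname{tr}\Gamma\le\alpha^3\sum_{i\ge1}i\rho^{i-1}=\frac{16\alpha}{\mu^2}.$$

Let $\zeta_q$ be i.i.d. standard normal variables, and let $Y_i=\sum_{q=t-i}^{t-1}\alpha_q\zeta_q$. Then $\Gamma$ is the covariance of the vector $X$ with entries $X_i=(\alpha\rho^{i-1})^{1/2}Y_i$.

Fix $m\ge1$. Split $\{1,\dots,n\}$ into at most $m$ intervals according to the value of $\lceil m\rho^{(i-1)/2}\rceil$. Let $i_0$ be the first index in the interval that contains $i$. Since $1-\sqrt\rho\ge\mu\alpha/8$,

$$\frac1m\ge\rho^{(i_0-1)/2}-\rho^{(i-1)/2}\ge\frac{\mu\alpha}{8}(i-i_0)\rho^{(i-1)/2}.$$

The vector with entries $\tilde X_i=(\alpha\rho^{i-1})^{1/2}Y_{i_0}$ lies in a fixed subspace of dimension at most $m$. By the variational characterization of eigenvalues,

$$\sum_{l>m}\lambda_l(\Gamma)\le\mathbb E\|X-\tilde X\|^2\le\alpha^3\sum_i(i-i_0)\rho^{i-1}\le\frac{8\alpha^2}{\mu m}\sum_i\rho^{(i-1)/2}\le\frac{64\alpha}{\mu^2m}.$$

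Hence $\lambda_{2m}(\Gamma)\le64\alpha/(\mu m)^2$. Together with $\lambda_1(\Gamma)\le\operatorname{tr}\Gamma$ and the ordering of the eigenvalues, this proves the claim. ∎
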